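# Independence systems over time: the approximation threshold lies between 1.61 and 1.63

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear maximization over time, one selects a member of an independence system at each of $T$ time steps. An element, once activated, has to stay selected for a prescribed duration. Adjiashvili, Bosio and Weismantel showed that a $\beta$-approximation for the static problem yields an $\alpha\beta$-approximation over time, where $\alpha\approx1.691$. They also proved APX-hardness for $\beta=1$, and asked for the gap between the two results to be narrowed.

We close this gap for general independence systems. We define a constant $\rho$ by an explicit family of linear programs and prove that $1.61<\rho\le1.63$. Our main result is a polynomial time $(\rho+\epsilon)\beta$-approximation algorithm that accesses the system only through the static algorithm. Conversely, for every rational $\beta\ge1$ we construct a class of independence systems that has a static $\beta$-approximation and for which the factor $(\rho-\epsilon)\beta$ is NP-hard to achieve over time. The same linear programs give the threshold for every fixed $T$. For $T=3$ and $\beta=1$ it equals $9/7$.

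## 1 Introduction

Many planning problems require a feasible selection of activities at every moment of a time window, and do not allow an activity to be interrupted. If the problem for a single moment is well understood, it is natural to ask how much accuracy is lost by adding time. This paper determines the worst possible loss for packing problems in the model of Adjiashvili, Bosio and Weismantel [1].

An *independence system* (IS) $(A,\mathcal X)$ consists of a finite set $A$ and a nonempty family $\mathcal X\subseteq2^A$ closed under taking subsets. Write $[n]=\{1,\dots,n\}$ and $[i..j]=\{i,\dots,j\}$. An instance of the *linear maximization problem over time* also specifies a total duration $T$, encoded in binary, and for each $a\in A$ a weight $w_a\in\mathbb Q$ and a duration $\tau_a\in[T]$. A *solution over time* is a sequence $S_1,\dots,S_T\in\mathcal X$ in which each set $\{t:a\in S_t\}$ splits into intervals of $\tau_a$ time steps, the *activations* of $a$. The objective is $\sum_t w(S_t)$, so each activation of $a$ earns the *profit* $\tau_aw_a$.

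A *static $\beta$-approximation* takes any nonnegative weights $w'$ and returns $G\in\mathcal X$ with $\beta w'(G)\ge w'(S)$ for all $S\in\mathcal X$. The main theorem of [1] turns such an algorithm into an $\alpha\beta$-approximation over time, with $\alpha=1+\frac12+\frac16+\frac1{42}+\dots\approx1.691$.

We replace $\alpha$ by the following constant. Let $\mathcal I_T$ be the set of nonempty integer intervals in $[T]$. For a vector $p\ge0$ indexed by $\mathcal I_T$, put
$$\phi_p(L,t)=\sum_{I\ni t}\left\lfloor \frac{L}{|I|}\right\rfloor p_I .$$
A *pattern* is a list of *pieces* $(L_j,t_j)\in[T]\times[T]$ with $\sum_jL_j\le T$. We call $L_j$ the *length* and $t_j$ the *position* of the piece. Define
$$(P_T)\qquad \rho_T=\max\Big\{\sum_{I\in\mathcal I_T}p_I\ :\ p\ge0,\ \ \sum_j\phi_p(L_j,t_j)\le1\ \text{ for every pattern}\Big\},$$
and let $\rho=\sup_T\rho_T$. Each $P_T$ is a finite linear program. It is bounded because its constraints imply $p_I\le1$.

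**Theorem 1.** *We have $1.61<\frac{2115}{1313}\le\rho\le1.63$. Moreover, $\rho_3=\frac97$.*

These numbers are a barrier for all polynomial time algorithms.

**Theorem 2.** *For every rational $\beta\ge1$ there is a class of ISs with a polynomial time static $\beta$-approximation such that, for every fixed $T$ and $\epsilon>0$, it is NP-hard to approximate the problem over time with total duration $T$ within $(\rho_T-\epsilon)\beta$. Hence, when $T$ is part of the input, the factor $(\rho-\epsilon)\beta$ is NP-hard to achieve.*

Our main result is that the barrier can be reached.

**Theorem 3.** *For ISs with a polynomial time static $\beta$-approximation, and for every $\epsilon>0$, the problem over time has a $(\rho_T+\epsilon)\beta$-approximation algorithm running in time polynomial in the input size and $1/\epsilon$. In particular, its guarantee is at most $(1.63+\epsilon)\beta$. If $T$ is polynomially bounded, the factor $\rho_T\beta$ is achieved in polynomial time.*

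As in [1], the solution is returned in a compact encoding. Theorems 2 and 3 involve the same constant, so unless P = NP it cannot be lowered in a statement of this generality. We do not obtain a closed form for $\rho$.

For $\beta=1$ the theorems answer the question on complexity thresholds for ISs posed in [1, Section 4]. They also sharpen the APX-hardness result of [1] for $T=3$ to the exact threshold $9/7$. The same section of [1] suggests extending the joint analysis of two greedy heuristics, which gives the factor $3/2$ for integer knapsack [11], to general ISs. By Theorems 1 and 2, no polynomial time algorithm attains $3/2$ in that setting unless P = NP.

Theorem 3 improves the factor $\alpha$ in the standard applications whose static problem is solvable exactly.

**Corollary 1.** *Weighted matching, weighted $b$-matching and weighted intersection of two matroids have $(1.63+\epsilon)$-approximation algorithms over time. So does the Cooperative Scheduling problem of [1] when each good needs at most two machines.*

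Theorem 2 makes no claim about these particular problems.

Section 2 discusses earlier work. Section 3 presents the algorithm and proves Theorems 3 and 1, and Section 4 lists open questions. The appendices contain the hardness proof and the proofs of the technical claims.

## 2 Related Work

For the uniform matroid of rank one, the problem over time is the integer knapsack problem. It has an FPTAS [9, 12], which we use as a subroutine. Kohli and Krishnamurti [10] showed that filling the knapsack with copies of the best single item is an $\alpha$-approximation. They later obtained $3/2$ by combining two iterated greedy rules [11].

The closest work is [1], whose algorithm Best Repeat extends the heuristic of [10] by repeating one static solution throughout the window. The model is developed further by Adjiashvili, Bosio, Weismantel and Zenklusen [2]. We know of no earlier guarantee below $\alpha\beta$ for general ISs. Two ideas in our analysis come from [1]: comparing the algorithm with the sets that an optimal solution uses at selected times, and combining these comparisons through a dual solution of a linear program. The improvement comes from dividing the window into parts of different lengths and treating each part separately. This resembles shelves in geometric packing, where $\alpha$ also occurs [5]. Our lower bound on $\rho$ uses a superadditive function in the manner of the dual feasible functions of bin packing [7].

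The hardness proof relies on the PCP theorem [3, 4] and parallel repetition [14]. It uses a multi-prover system in which either all provers can agree always, or no two can agree often. This device is due to Feige [6], and we include a short derivation of the version we need.

Other temporal models over set systems include multistage optimization with switching costs [8] and combinatorial perpetual scheduling [13]. Their objectives and constraints differ from those considered here.

## 3 Results

We may assume that the weights are nonnegative integers. To arrange this, replace negative weights by zero, clear denominators, and delete elements of weight zero from the output.

Given $S\in\mathcal X$ and $L\in[T]$, a *block* of length $L$ consists of $L$ consecutive time steps in which each $a\in S$ is activated $\lfloor L/\tau_a\rfloor$ times in a row. It is feasible because $\mathcal X$ is closed under subsets. Its value is $w^L(S)$, where $w^L_a=\lfloor L/\tau_a\rfloor\tau_aw_a$. Let
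$$f(L)=\max_{S\in\mathcal X}w^L(S),\qquad \mathrm{Blk}=\max\Big\{\sum_jf(L_j):\sum_jL_j\le T\Big\}.$$
Then $f$ is nondecreasing, and $\mathrm{Blk}$ is the value of the best concatenation of blocks. Let $\mathrm{Opt}$ be the optimum over time.

**Proposition 1.** $\mathrm{Opt}\le\rho_T\,\mathrm{Blk}$.

*Proof.* Take an optimal solution $S_1,\dots,S_T$, and let $p_I$ be the total profit of its activations that occupy exactly the interval $I$. Then $\sum_Ip_I=\mathrm{Opt}$. The activations containing $t$ correspond bijectively to the elements of $S_t$, so
$$\phi_p(L,t)=w^L(S_t)\le f(L).$$
If $\mathrm{Blk}=0$, this forces $p=0$. Otherwise $p/\mathrm{Blk}$ is feasible for $P_T$. □

Thus a piece $(L,t)$ stands for a block of length $L$ that repeats the set $S_t$. Its position tells us which set is copied, and is unrelated to where the block is scheduled.

### 3.1 An approximation algorithm for IS linear optimization over time

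Computing $\mathrm{Blk}$ is an integer knapsack problem with one item for each length. There may be exponentially many lengths, and their values are known only approximately, so we first select a small set of them. Let $G_L$ be the set returned by the static algorithm for the weights $w^L$. Put $\tilde f(L)=w^L(G_L)$ and $\tilde f(0)=0$.

**Algorithm 1** Best Blocks$(A,\mathcal X,T,\tau,w,\eta)$

*Requires:* a static $\beta$-approximation and a rational $\eta\in(0,1)$.
*Output:* a list of blocks with multiplicities.

1. If $\tilde f(T)=0$, return the empty solution.
2. For each $v=(1+\eta)^i\le\tilde f(T)$, $i=0,1,\dots$, find by bisection a length $L_v\in[T]$ with $\tilde f(L_v-1)<v\le\tilde f(L_v)$.
3. Compute a $(1+\eta)$-approximate solution of the integer knapsack with capacity $T$ and items of size $L_v$ and value $\tilde f(L_v)$.
4. Return the blocks $(G_{L_v},L_v)$ with the multiplicities found in step 3.

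The bisection does not require $\tilde f$ to be monotone. It starts from $(l,u)=(0,T)$ and maintains $\tilde f(l)<v\le\tilde f(u)$ until $u=l+1$.

*Proof of Theorem 3.* Consider $L\in[T]$ with $f(L)>0$, and put $z=\max\{1,f(L)/\beta\}$. For every $L'\in[L..T]$, the value $\tilde f(L')$ is an integer and is at least $f(L')/\beta\ge f(L)/\beta>0$. Hence $\tilde f(L')\ge z$.

Let $v$ be the largest power of $1+\eta$ not exceeding $z$. It is considered in step 2, because $1\le v\le\tilde f(T)$. Since $\tilde f(L_v-1)<v\le z$, we have $L_v\le L$. Furthermore,
$$\tilde f(L_v)\ge v\ge\frac{f(L)}{(1+\eta)\beta}.$$
Replace each block of positive value in a best concatenation by the corresponding item. This shows that the knapsack optimum is at least $\mathrm{Blk}/((1+\eta)\beta)$. By Proposition 1, the algorithm has guarantee $(1+\eta)^2\rho_T\beta$. Theorem 1 gives $\rho_T\le2$, so for $\epsilon\le1$ it suffices to take $\eta=\epsilon/6$.

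There are $O(\eta^{-1}\log(2+Tw(A)))$ items, and each needs $O(\log(2T))$ calls to the static algorithm. Step 3 takes polynomial time by [9, 12].

If $T$ is polynomially bounded, we instead use all $T$ items $(L,\tilde f(L))$ and solve the knapsack exactly by dynamic programming. The resulting value is at least $\mathrm{Blk}/\beta$. □

### 3.2 Bounds on the threshold

*Proof of Theorem 1.* For the upper bound we construct a single dual solution that serves all $T$. Rescale the window to $(0,1)$. A *real pattern* is a finite list of pieces $(L,t)\in(0,1]\times(0,1)$ of total length at most $1$. Given a finite measure $\nu$ on real patterns and an open interval $J\subseteq(0,1)$ of length $|J|>0$, define the *coverage*
$$\operatorname{cov}(J)=\int\sum_{(L,t)\in\Pi:\ t\in J}\left\lfloor\frac L{|J|}\right\rfloor\,\mathrm d\nu(\Pi).$$
The following claim, like all later ones, is proved in Appendix B.

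**Claim 1.** *If $\operatorname{cov}(J)\ge1$ for every $J$, then $\rho$ is at most the total mass of $\nu$.*

Intervals of length slightly above $1/2$ need extra coverage, but pieces of length less than $1$ suffice to provide it. We spend the remaining length on shorter intervals.

Set $d=1.04$ and $c=0.055$. Let $\lambda$ be the measure on $(0,1/2)$ with density $d$ and two additional atoms of mass $c$, at $1/6$ and $1/3$. It has total mass $0.63$, and its distribution function
$$F(x)=\lambda((0,x])=dx+c\lfloor6x\rfloor\qquad(0\le x<1/2)$$
is superadditive. Put $x_0=15/104$ and $x_1=41/208$. Then
$$\tfrac17<x_0<\tfrac16<x_1<\tfrac15,\qquad F(x_0)=0.15,\qquad F(x_1)=0.26,\qquad d(1-x_1)=0.835. \tag{1}$$
The *cells* are the intervals $C_i=(\frac{i-1}6,\frac i6)$ for $i\in[6]$. The *core* of a cell is obtained by removing length $1/42$ at each end.

The measure $\nu$ has two parts. The first consists of patterns with one *full* piece $(1,t)$. Here $t$ has density $d$ on $(0,1)$ and additional atoms of mass $c$ at $1/6$ and $5/6$. This part has mass $1.15$.

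The second part is indexed by $x\in(x_0,1/2)$, distributed according to $\lambda$, and has mass $0.48$. Writing $\xi=\frac12(x-\frac{10}{21})$, the pattern for $x$ has pieces of the following lengths, which add up to $1$.

| range of $x$ | main piece | medium piece | short piece |
|---|---|---|---|
| $x_0<x\le 1/3$ | $1-x$ | none | $x$ |
| $1/3<x\le10/21$ | $1-x$ | $x$ | none |
| $10/21<x<1/2$ | $1-x$ | $1/3+\xi$ | $1/7+\xi$ |

Given $x$, the positions are chosen independently as follows.

- If $x\le x_1$, the main piece is at $1/3$ or $2/3$ with equal probability. Otherwise it is at $1/2$.
- The position of the medium piece is uniform on $C_2\cup C_5$.
- The position of the short piece is uniform on the union of the cores of $C_1,C_3,C_4,C_6$.

**Claim 2.** *For this measure, $\operatorname{cov}(J)\ge1$ for every open interval $J\subseteq(0,1)$ of positive length.*

Claims 1 and 2 give $\rho\le1.15+0.48=1.63$.

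For the lower bound we build a solution of $P_T$ from a vector supported on the left half of the window. We add its mirror image and a family of intervals longer than $T/2$. The next claim gives conditions under which this works.

**Claim 3.** *Let $T=2H+1$ and $K>0$. Let $p\ge0$ be supported on intervals contained in $[H]$, and put $P=\sum_Ip_I$. Let $g:[0..H]\to\mathbb R_{\ge0}$ satisfy $g(0)=0$ and $g(x)+g(y)\le g(x+y)$ whenever $x+y\le H$. Suppose that*

*(a) $\phi_p(L,t)\le g(L)$ for all $L,t\in[H]$;*

*(b) $3g(H)\le K$;*

*(c) $2\phi_p(T-x,t)+g(\max\{x,t\})\le K$ for all $x\in[0..H]$ and $t\in[H]$.*

*Then $\rho_T\ge1+2P/K$.*

**Claim 4.** *There is a sequence of data satisfying the hypotheses of Claim 3 with $P\to802$ and $K\to2626$.*

It follows that $\rho\ge1+1604/2626=2115/1313$. One further claim completes the proof.

**Claim 5.** $\rho_3=9/7$. □

## 4 Conclusion and Future Work

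For general independence systems, and unless P = NP, concatenating repeated static solutions gives the best polynomial time guarantee up to an arbitrarily small $\epsilon$. The loss relative to the static problem is the constant $\rho\in(1.61,1.63]$. Three questions remain.

**The value of the threshold.** Determining further digits of $\rho$ is now a question about the programs $P_T$ alone. A better primal solution strengthens the numerical hardness bound, and a better dual solution strengthens the numerical guarantee of Best Blocks.

**Matchings and matroids.** The systems in Theorem 2 are built for the reduction. Systems with exchange properties may allow better algorithms, which keep some elements active while others are replaced.

**Independence testing.** For $\beta=1$, independence in our hard instances can be tested in polynomial time. For $\beta>1$, the class provides only the static approximation, which is all that Theorem 3 and [1] assume. It would be of interest to prove the same hardness for a class that also has an efficient independence test.

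# Appendices

## A Complexity proofs

A *Label Cover* instance $\Lambda$ consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $\ell:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. Let $\operatorname{val}(\Lambda)$ be the largest fraction of edges satisfied by a labeling.

**Theorem 4** ([3, 4, 14]). *For every $\delta>0$ there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish $\operatorname{val}(\Lambda)=1$ from $\operatorname{val}(\Lambda)\le\delta$.*

*Proof of Theorem 2.* We first derive a system of $T$ provers from $\Lambda$. Let $R=E^T$. For $r=(e_1,\dots,e_T)\in R$ with $e_j=(u_j,v_j)$, the *question* to prover $i\in[T]$ is
$$q_i(r)=(v_1,\dots,v_{i-1},u_i,v_{i+1},\dots,v_T).$$
A *strategy* $h$ for prover $i$ assigns an answer in $\Sigma^T$ to each question. The *outcome* $\sigma_{i,h}(r)\in\Sigma^T$ is obtained from $h(q_i(r))$ by applying $\pi_{e_i}$ to coordinate $i$. The system has two properties.

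(i) If $\operatorname{val}(\Lambda)=1$, there are strategies $h_1,\dots,h_T$ whose outcomes coincide for every $r$. Indeed, if each prover answers according to a satisfying labeling $\ell$, every outcome equals $\sigma(r)=(\ell(v_1),\dots,\ell(v_T))$.

(ii) If $\operatorname{val}(\Lambda)\le\delta$ and $i\ne i'$, then any strategies $h,h'$ satisfy $\sigma_{i,h}(r)=\sigma_{i',h'}(r)$ for at most $\delta|R|$ values of $r$. To see this, fix all edges other than $e_i$. Coordinate $i$ of the answer of prover $i$ now depends only on $u_i$. Coordinate $i$ of the answer of prover $i'$ depends only on $v_i$. These two functions form a labeling, and equality of the outcomes implies that it satisfies $e_i$.

*The independence system.* Write $\beta=b/b_0$ with integers $b\ge b_0\ge1$. The ground set is
$$A=\mathcal I_T\times R\times\Sigma^T\times[b].$$
The elements with the same first two coordinates $(I,r)$ form a *group*. For a prover $i$ and a strategy $h$, let
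$$B(i,h)=\{(I,r,\sigma_{i,h}(r),k): I\ni i,\ r\in R,\ k\in[b]\}.$$
Let $\mathcal X_1$ be the family of all subsets of the sets $B(i,h)$. Let $\mathcal X_0$ consist of those members of $\mathcal X_1$ that have at most $b_0$ elements in each group. Define $\mathcal X=\mathcal X_1$ if $\operatorname{val}(\Lambda)=1$, and $\mathcal X=\mathcal X_0$ otherwise. For $\beta=1$ the two families coincide.

Our class consists of all these systems, each encoded by $\Lambda$, $T$ and the list of elements of $A$. For fixed $T$, the encoding is computable in polynomial time from $\Lambda$.

*The static problem.* For arbitrary nonnegative weights we can optimize exactly over $\mathcal X_0$. Fix $i$. An answer to a question $q$ determines the $b$ available elements in each group $(I,r)$ with $I\ni i$ and $q_i(r)=q$, and it is optimal to take the $b_0$ heaviest of them. Different questions concern disjoint sets of groups. We may therefore choose the best answer to each question separately, and then choose the best $i$. This takes time polynomial in the encoding length.

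Every member of $\mathcal X_1$ has a subset in $\mathcal X_0$ with at least a $b_0/b$ fraction of its weight. Since $\mathcal X_0\subseteq\mathcal X\subseteq\mathcal X_1$, the procedure is a static $\beta$-approximation for $\mathcal X$.

*The problem over time.* Fix $T$ and a rational optimal solution $p$ of $P_T$. Give each element of group $(I,r)$ duration $|I|$ and weight $p_I/(|I||R|)$. One activation of it then has profit $p_I/|R|$.

Suppose that $\operatorname{val}(\Lambda)=1$. Take $S_t=B(t,h_t)$ with the strategies from (i). An element $(I,r,\sigma(r),k)$ is selected exactly at the times $t\in I$, and no other element is ever selected. This is a solution over time of value $b\rho_T$.

Suppose now that $\operatorname{val}(\Lambda)\le\delta<1$, and let $S_1,\dots,S_T$ be any solution over time. For each $t$, choose a prover and a strategy whose set $B(\cdot,\cdot)$ contains $S_t$. Divide $[T]$ into maximal *runs* of consecutive times with the same prover. Let run $j$ have length $L_j$ and prover $i_j$. The pairs $(L_j,i_j)$ form a pattern.

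Consider the activations of elements of a group $(I,r)$ that lie entirely within run $j$. There are none unless $i_j\in I$. Each contains a step of the run whose number, counted from the start of the run, is a multiple of $|I|$. At most $b_0$ elements of the group are active at any step, so there are at most $b_0\lfloor L_j/|I|\rfloor$ such activations. The total profit of activations lying within runs is therefore at most
$$b_0\sum_j\phi_p(L_j,i_j)\le b_0 .$$

Every other activation contains two times $t,t+1$ that belong to different runs, and its element lies in $S_t\cap S_{t+1}$. By (ii), at most $\delta|R|$ values of $r$ occur in this intersection. The activations containing both $t$ and $t+1$ thus have total profit at most $b_0\delta\rho_T$. Altogether, the solution has value at most $b_0(1+T\delta\rho_T)$.

The optimal values in the two cases differ by a factor of at least $\beta\rho_T/(1+T\delta\rho_T)$. This exceeds $(\rho_T-\epsilon)\beta$ when $\delta$ is small, so Theorem 4 gives the first assertion. For the second, choose $T$ with $\rho_T>\rho-\epsilon/2$ and apply the first with $\epsilon/2$. □

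## B Proof of Claims for Theorem 1

*Proof of Claim 1.* Let $p$ be feasible for $P_T$. Associate with $I=[i..j]$ the open interval $J_I=(\frac{i-1}T,\frac jT)$. Given a real pattern $\Pi$, replace each piece $(L,t)$ by $(\lfloor LT\rfloor,\lceil tT\rceil)$ and discard pieces of length zero. The result is a pattern. Moreover, $t\in J_I$ implies $\lceil tT\rceil\in I$, and $\lfloor L/|J_I|\rfloor=\lfloor\lfloor LT\rfloor/|I|\rfloor$. Hence
$$\sum_Ip_I\sum_{(L,t)\in\Pi:\ t\in J_I}\left\lfloor\frac L{|J_I|}\right\rfloor\le1 .$$
After integration, $\sum_Ip_I\operatorname{cov}(J_I)$ is at most the mass of $\nu$. The same then holds for $\sum_Ip_I$. □

*Proof of Claim 2.* We first record three consequences of the construction and of (1).

- The main pieces have mass $c$ at each of $1/3$ and $2/3$, where their length is at least $1-x_1>4/5$. They have mass $0.37$ at $1/2$, where their length exceeds $1/2$. The positions of the full and main pieces together are distributed as $\lambda$ on $(0,1/2)$, and symmetrically on $(1/2,1)$.
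- The medium pieces have total mass $d/6$, and their positions have density $d/2$ on $C_2$. Their lengths exceed $1/3$ and have density at most $d+2d=3d$.
- Each of the four cores used receives a quarter of the short pieces, independently of their lengths. A subinterval of a cell with length $l$ contains a fraction at least
$$\theta(l)=\min\{1,(42l-1)/5\}$$
of the core. Indeed, it either contains the core or has length at most $1/42$ outside it.

Let $J=(u,v)$, $s=v-u$ and $k=\lfloor1/s\rfloor$. The uniformly distributed full pieces contribute
$$dks>\frac{dk}{k+1} \tag{2}$$
to $\operatorname{cov}(J)$. We call $dks$ the *uniform contribution*.

*Case 1: $s>1/2$.* Put $z=u+(1-v)=1-s<1/2$. Every pattern has exactly one full or main piece. This piece contributes at least $1$ unless its position lies outside $J$ or its length is below $s$. The first event has mass $F(u)+F(1-v)\le F(z)$. The second requires $x>z$ and has mass at most $0.63-F(z)$. Hence $\operatorname{cov}(J)\ge1.63-0.63=1$.

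*Case 2: $s\le1/2$ and $1/2\in J$.* The uniform contribution and the main pieces at $1/2$ give at least $2d/3+0.37>1$.

By symmetry, we may assume from now on that $J\subseteq(0,1/2)$. If $1/6\in J$, the atom at $1/6$ contributes $kc$. If $1/3\in J$, the atom at $1/3$ always contributes at least $\lfloor4k/5\rfloor c$, and it contributes at least $kc$ when $ks\le1-x_1$. When $ks>1-x_1$, the uniform contribution exceeds $0.835$ by (1).

*Case 3: $k=2$.* Here $s>1/3$, so $J$ contains $[1/6,1/3]$. If $2s>1-x_1$, then $\operatorname{cov}(J)\ge0.835+2c+c=1$. Otherwise both atoms contribute at least $2c$. The medium pieces of length at least $s$ have mass at least $d/6-3d(s-1/3)$, and half of them are positioned in $C_2$. Thus
$$\operatorname{cov}(J)\ge2ds+4c+\frac d{12}-\frac{3d}2\Big(s-\frac13\Big)=1+\frac d2\Big(s-\frac13\Big)\ge1 .$$

*Case 4: $k=3$.* Here $1/4<s\le1/3$, and $J$ contains $1/6$ or $1/3$. The uniform contribution and one atom give at least
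$$\min\{0.78+3c,\ 0.835+2c\}=0.945.$$
It remains to find $0.055$. If $|J\cap C_2|\ge1/9$, the medium pieces contribute at least $d/18>0.055$.

Otherwise $J$ meets only one of $C_1$ and $C_3$. It meets that cell in length more than $1/4-1/9=5/36$, and it meets $C_2$ in length at least $1/4-1/6=1/12$. The short pieces of length exactly $1/3$ have mass $c$. Together with the medium pieces, they contribute at least
$$\frac d{24}+\frac c4\,\theta\Big(\frac5{36}\Big)=\frac d{24}+\frac{29c}{120}>0.056 .$$

*Case 5: $k\ge4$, and $J$ contains $1/6$ or $1/3$.* For $k=4$ the coverage is at least $\min\{0.832+4c,\ 0.835+3c\}=1$. For $k\ge5$ it is at least $5d/6+4c>1$.

In the remaining cases $J$ lies within a cell, so $k\ge6$.

*Case 6: $J\subseteq C_2$.* Every medium piece has length at least $2s$, so the medium pieces contribute at least $ds$. Hence $\operatorname{cov}(J)\ge d(k+1)s>1$.

*Case 7: $J\subseteq C_1$ or $J\subseteq C_3$.* Let $N(s)$ be the integral of $\lfloor L/s\rfloor$ over all short pieces. It is nonincreasing in $s$, and the short pieces contribute at least $N(s)\theta(s)/4$.

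For $s=1/7+y$ with $0\le y\le1/42$, we bound $N(s)$ by adding three masses.

- The short pieces with $x\le1/3$ and length at least $s$ have mass at least $d/3+2c-0.15-dy$, since $x_0>1/7$.
- Those with $x\le1/3$ and length at least $2s$, which count a second time, have mass $c+d/21-2dy$.
- Those with $x>10/21$ and length at least $s$ have mass at least $d/42-2dy$.

Consequently,
$$N(1/7+y)\ge\frac{17d}{42}+3c-0.15-5dy>0.435-5dy. \tag{3}$$

If $k=6$, then $s$ has this form and $\theta(s)=1$. By (3),
$$\operatorname{cov}(J)\ge\frac{6d}7+6dy+\frac{0.435-5dy}4\ge0.8914+0.1087>1 .$$

If $7\le k\le24$, then $N(s)\ge N(1/7)>0.435$ and $\theta(s)\ge\frac{41-k}{5(k+1)}$. By (2), the uniform contribution falls short of $1$ by at most $\frac{25-k}{25(k+1)}$. The short pieces make up this amount, because
$$\frac{25-k}{41-k}\le\frac9{17}<\frac54\cdot0.435 .$$

If $k\ge25$, then (2) alone gives $\operatorname{cov}(J)\ge1$. □

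*Proof of Claim 3.* The function $g$ is nondecreasing, since it is nonnegative and superadditive. Extend $p$ by giving the interval $[j..T]$ the value $\frac12(g(j)-g(j-1))$ for $j\in[H]$, and the value $\frac12(K-g(H))$ for $j=H+1$. Let $p'$ be the sum of this vector and its mirror image under $t\mapsto T+1-t$. Then $p'\ge0$ and $\sum_Ip'_I=2P+K$. We show that $p'/K$ is feasible for $P_T$.

The intervals $[j..T]$ and their mirror images have length at least $H+1$. By (a) and symmetry,
$$\phi_{p'}(L,t)\le g(L)\qquad(L\in[H],\ t\in[T]). \tag{4}$$

Now let $L=T-x$ with $x\in[0..H]$. The interval $[j..T]$ fits into length $L$ once if $j>x$, and does not fit otherwise. Thus $\phi_{p'}(L,H+1)=K-g(x)$. A time $t\le H$ belongs to all the mirrored long intervals, and it belongs to $[j..T]$ exactly when $j\le t$. By (c),
$$\phi_{p'}(T-x,t)=\phi_p(T-x,t)+\frac{K-g(x)}2+\frac{g(\max\{x,t\})-g(x)}2\le K-g(x). \tag{5}$$
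By symmetry, the bound $K-g(x)$ holds for every $t\in[T]$.

Suppose a pattern has a piece of length $T-x>H$. Its other pieces have total length at most $x$, and contribute at most $g(x)$ by (4) and superadditivity. With (5), the total is at most $K$.

Otherwise all lengths are at most $H$. Repeatedly merge two lengths whose sum is at most $H$, which does not decrease $\sum_jg(L_j)$. At the end at most three lengths remain, since four would have sum at least $2(H+1)>T$. By (4) and (b), the total is at most $3g(H)\le K$. □

*Proof of Claim 4.* Let $m\ge2$ be an integer, and put $n=m^2$, $H=21n-1$ and $T=42n-1$. The vector $p$ is given by the following table and is zero elsewhere.

| kind | intervals | value of each |
|---|---|---|
| left | $[1..14n+j]$ for $j\in[m]$ | $380/m$ |
| right | $[7n-m..H]$, of length $14n+m$ | $228$ |
| narrow | $[1..6n]$ and $[14n+m+1..20n+m]$, of length $6n$ | $85$ |
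| narrow | $\{t\}$ for $6n<t<7n-m$ and for $20n+m<t\le H$ | $12/n$ |

Thus $P=778+24(n-m-1)/n$, which tends to $802$ as $m\to\infty$. Let $M=[7n-m..14n+m]$. A time in $M$ lies in no narrow interval. A time in $[H]\setminus M$ lies in exactly one narrow interval, and it does not lie in both a left and a right interval.

Define $K=2626+1532/m$ and
$$\gamma(x)=\min\Big\{1,\frac{\max\{0,x-14n\}}m\Big\},\qquad g(x)=\frac{12x}n+13\Big\lfloor\frac x{6n}\Big\rfloor+414\,\gamma(x).$$
The first two terms of $g$ are superadditive. So is $\gamma$ on $[0..H]$, because it is nondecreasing and $x+y\le H$ forces $\gamma(x)=0$ or $\gamma(y)=0$. We have
$$g(6n)=85,\quad g(7n)=97,\quad g(14n)=194,\quad g(20n+m)=693+\tfrac{12}m,\quad g(H)\le705 .$$
In particular, (b) holds.

For (a), let $L\le H$. The left intervals contribute at most $380\gamma(L)$ to $\phi_p(L,t)$. The right interval contributes at most $228\gamma(L)$, and nothing if $L<14n+m$. A narrow interval contributes $85\lfloor L/(6n)\rfloor$ or $12L/n$, and both are bounded by the sum of the first two terms of $g(L)$. This proves (a) for $t\notin M$. For $t\in M$, the value $\phi_p(L,t)$ is at most $380\gamma(L)\le g(L)$ if $L<14n+m$, and at most $608=194+414\le g(L)$ otherwise.

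For (c), suppose first that $x\ge14n$. Then $T-x<28n$, so each left or right interval fits at most once, and a narrow interval contributes at most $340$. Hence $\phi_p(T-x,t)\le\max\{608,\,380+340\}=720$, and $2\cdot720+705<K$.

Now let $x<14n$. Each left or right interval fits at most twice. For $t\notin M$, we have the following upper bounds.

| range | $\phi_p(T-x,t)$ | $g(\max\{x,t\})$ | left side of (c) |
|---|---|---|---|
| $t\le6n$, $x<6n$ | $760+510$ | $85$ | $2625$ |
| $6n<t<7n-m$, $x<6n$ | $760+504$ | $97$ | $2625$ |
| $t<7n-m$, $x\ge6n$ | $760+432$ | $194$ | $2578$ |
| $14n+m<t\le20n+m$ | $456+510$ | $693+12/m$ | $2625+12/m$ |
| $t>20n+m$ | $456+504$ | $705$ | $2625$ |

For $t\in M$, the intervals containing $t$ have total value at most $608-380\gamma(t)+380/m$. Also $g(\max\{x,t\})\le194+12/m+414\gamma(t)$. The left side of (c) is therefore at most
$$4\Big(608-380\gamma(t)+\frac{380}m\Big)+194+\frac{12}m+414\gamma(t)\le2626+\frac{1532}m=K .$$
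Letting $m\to\infty$ proves the claim. □

*Proof of Claim 5.* Give the intervals $\{1\}$, $\{3\}$ and $[1..3]$ the value $1/7$, the intervals $[1..2]$ and $[2..3]$ the value $3/7$, and $\{2\}$ the value $0$. Then $\max_t\phi_p(L,t)$ equals $1/7$, $6/7$ and $1$ for $L=1,2,3$, respectively. Hence $p$ is feasible for $P_3$, and its value is $9/7$.

Conversely, add the constraints of five patterns with the following multipliers:

- $2/7$ for each of $((3,1))$ and $((3,3))$;
- $3/7$ for $((3,2))$;
- $1/7$ for each of $((2,2),(1,1))$ and $((2,2),(1,3))$.

In the sum, $p_{\{2\}}$ has coefficient $13/7$, every other variable has coefficient $1$, and the right side is $9/7$. □
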